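# Convergence of the third-order WENO scheme for the optimality equation of dam-reservoir systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The third-order weighted essentially non-oscillatory (WENO) scheme with the standard local Lax–Friedrichs viscosity is analyzed for convex Hamilton–Jacobi equations in one space dimension. The main application is the optimality equation of a reservoir with regime-switching inflows, a uniformly convex discharge cost, and a fixed target range of the water volume. This is a weakly coupled system with a discontinuous source and state constraints. The scheme is neither monotone nor filtered, and the regularization parameter in its weights is $O(h^4)$, where $h$ is the cell length. With the Shu–Osher Runge–Kutta method and a sufficiently small but fixed Courant number, we prove uniform convergence to the constrained viscosity solution. For the discounted steady problem without residual inflow, we prove that numerical solutions exist and that all of them have error $O(h|\log h|)$. An example shows that the logarithm cannot be removed.

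# 1. Introduction

Operation policies of dams are often computed from a dynamic programming equation. Its solutions have kinks, which monotone schemes smear, so high-order reconstructions are widely used. Their reliability is a mathematical issue: the equation has many almost everywhere solutions, and only the viscosity solution describes the optimal operation.

Yoshioka and Yoshioka [1] formulated such an equation for a reservoir with regime-switching inflows. They solved it with the third-order WENO reconstruction [2] and the local Lax–Friedrichs Hamiltonian [3]. Their steady numerical solutions approached a non-smooth exact solution at an apparent rate of one. They pointed out that no convergence proof was available for this scheme.

The theorem of Barles and Souganidis [4] requires monotonicity. Filtered schemes [5] converge because they are forced to stay close to a monotone scheme. Semi-Lagrangian WENO schemes converge for large time steps [6], and Basti and Camilli [7] recently weakened the mesh condition for a central WENO version to $h=o(\Delta t)$. For convex problems, convergence of certain MUSCL and flux-limited schemes was proved by Lions and Souganidis [8], Yang [9], Jiang [10], and LeFloch and Liu [11]. The classical WENO weights lack the sign property used in entropy estimates, which led Fjordholm and Ray [12] to design different weights. For non-convex problems, WENO computations can select wrong solutions [13]. We know of no published convergence theorem for the scheme of [1] with kinks, even for a single equation on the whole line.

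There are three difficulties. Firstly, the scheme has no comparison principle and might sustain an inadmissible convex kink. Secondly, we have no uniform bound on the total variation of the numerical gradient in the presence of the discontinuous source. Thirdly, convex kinks are legitimate where the source jumps, and the scheme must select the correct ones there.

The objective of this paper is to resolve these difficulties. We prove the following results.

- **Theorem 1.** On the whole line, the fully discrete scheme with unregularized weights converges for all Lipschitz data under an explicit Courant condition. The Hamiltonian is convex, locally $C^{1,1}$, and not constant on any interval.
- **Theorem 2.** Under Assumption A below, the scheme converges for the time-dependent optimality equation at every sufficiently small fixed Courant number.
- **Theorem 3 and Proposition 2.** In the discounted steady setting used for the computations in [1], the error is $O(h|\log h|)$, and this order is attained. Thus the first-order accuracy observed in [1] holds in general only up to a logarithm.

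Theorems 2 and 3 allow a regularization parameter of size $O(h^4)$.

The paper is organized as follows. Section 2 presents the equation and the scheme. Section 3 proves convergence. Section 4 treats steady numerical solutions and a test case. Section 5 summarizes the results and their limitations.

# 2. Mathematical model

## 2.1 Water balance dynamics and the optimality equation

We recall the model of [1]. The regime $\alpha_t$ is a Markov chain on a finite set $J$ with switching rates $\lambda_{ii'}\ge0$. The water volume obeys
$$dV_t=(Q_{\alpha_t}-q_t+\varpi(t,V_t))\,dt$$
and must remain in $\Omega=[0,\bar V]$. Here $Q_i$ is the inflow, $\varpi$ is a residual inflow, and $q_t\in[\underline q,\bar q]$ is the controlled outflow. The running cost is $f_i(t,q)+g(v)$, where
$$g(v)=y\chi_{\{v\notin[a,b]\}},\qquad y>0,\quad 0<a<b<\bar V .$$
The discount rate is $\delta\ge0$. With time measured backward from the horizon $T$, the optimality equation is
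$$\partial_tu_i+H_i(t,v,\partial_vu_i)+(\mathcal Cu)_i=g(v),\qquad i\in J, \tag{1}$$
where
$$H_i(t,v,p)=\max_{\underline q\le q\le\bar q}\{(q-Q_i-\varpi(t,v))p-f_i(t,q)\},\qquad
(\mathcal Cu)_i=\delta u_i+\sum_{i'\ne i}\lambda_{ii'}(u_i-u_{i'}).$$

***Assumption A***

*The functions $\varpi$, $f_i$ and $\partial_qf_i$ are Lipschitz, $f_i$ is uniformly convex in $q$, and $\underline q<Q_i+\varpi<\bar q$ on $[0,T]\times\Omega$.*

This assumption is in force whenever we consider (1). It covers the piecewise quadratic costs used in all the computations of [1].

The maximizing $q$ is Lipschitz in $(t,p)$ and reaches its bounds for large $|p|$. Hence $H_i$ is convex in $p$, and $\partial_pH_i$ is bounded and Lipschitz. The unique minimizer of $H_i(t,v,\cdot)$ is $p_i^\circ=\partial_qf_i(t,Q_i+\varpi)$, and
$$|\partial_pH_i|\ge c\min\{|p-p_i^\circ|,1\}. \tag{2}$$
There is $P\ge\max|p_i^\circ|+1$ such that $H_i$ is affine on $p\ge P$ and on $p\le-P$. Throughout, $c$ and $C$ denote positive constants independent of the mesh.

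## 2.2 Discretization

Set $h=\bar V/K$, $v_k=kh$, $g_k=g(v_k)$ and $\Delta t=\nu h$. Cell $j$ is $[v_j,v_{j+1}]$. We usually omit the regime index. The slopes and their jumps are
$$d_j=(U_{j+1}-U_j)/h,\qquad z_k=d_k-d_{k-1}.$$
The WENO reconstruction is
$$p_k^-=d_{k-1}+\tfrac12s_\varepsilon(z_{k-1},z_k),\qquad p_k^+=d_k-\tfrac12s_\varepsilon(z_{k+1},z_k), \tag{3}$$
where
$$s_\varepsilon(x,z)=\omega x+(1-\omega)z,\qquad \omega=\frac1{1+2r^2},\qquad r=\frac{\varepsilon+h^2x^2}{\varepsilon+h^2z^2}.$$
The flux at an interior node is $F_k^\varepsilon=\hat H(p_k^-,p_k^+)$, where, for $H=H_i(t,v_k,\cdot)$,
$$\hat H(p,p')=H\Big(\frac{p+p'}2\Big)-\frac{p'-p}2D,\qquad D=\max\{|H'(p)|,|H'(p')|\}. \tag{4}$$
The boundary closure of [1] uses one-sided slopes and the constrained control sets. It reads
$$p_1^-=d_0,\quad p_{K-1}^+=d_{K-1},\quad F_0^\varepsilon=H(\min\{d_0,p^\circ\}),\quad F_K^\varepsilon=H(\max\{d_{K-1},p^\circ\}). \tag{5}$$

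An Euler step is $\mathcal E_tU=U-\Delta t\,(F^\varepsilon(t,U)+\mathcal CU-g)$. With $t_n=n\Delta t$, we advance by the Shu–Osher method [14]:
$$U^{(1)}=\mathcal E_{t_n}U^n,\quad U^{(2)}=\tfrac34U^n+\tfrac14\mathcal E_{t_{n+1}}U^{(1)},\quad U^{n+1}=\tfrac13U^n+\tfrac23\mathcal E_{t_{n+1/2}}U^{(2)}. \tag{6}$$
We assume $0\le\varepsilon\le\bar\varepsilon h^4$ with an arbitrary fixed $\bar\varepsilon$. For $\varepsilon=0$, $s_\varepsilon$ is defined by its limit.

For small $h$, the difference $g_{j+1}-g_j$ equals $-y$ in one cell $j_a$, equals $y$ in one cell $j_b$, and vanishes elsewhere. The reflection $v\mapsto\bar V-v$, $p\mapsto-p$ preserves the form of the scheme and exchanges these two cells. We use it to avoid repeating symmetric arguments.

*Remark 1*

The signs in (3) and (4) are the standard ones [2, 3]. We regard the different signs in (46)–(47) of [1] as misprints. The choice $\varepsilon\asymp h^4$ corresponds to the regularization that retains third-order accuracy at smooth critical points [15, 16]. The value $10^{-12}$ used in [1] is below $h^4$ on all the normalized meshes used there.

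# 3. Mathematical analysis

## 3.1 Constrained viscosity solutions

We use the notion of solution in [1], within the class of Lipschitz functions. For convex Hamiltonians, the viscosity sub-solution property in this class is equivalent to an almost everywhere inequality.

***Definition 1***

*A Lipschitz function $u=(u_i)$ is a sub-solution if (1) holds with "$\le$" almost everywhere. It is a super-solution if*
$$\partial_t\varphi+H_i(t,v,\partial_v\varphi)+(\mathcal Cu)_i\ge g(v)$$
*whenever $\varphi\in C^1$ and $u_i-\varphi$ has a local minimum relative to $(0,T)\times\Omega$. It is a constrained viscosity solution if it is both.*

***Proposition 1***

*Let $u$ be a sub-solution and $w$ a super-solution. If $u-w\le m$ at $t=0$, where $m\ge0$, then $u-w\le me^{-\delta t}$.*

**(Proof of Proposition 1)**

We use a dilation, a standard device for state constraints [17]. Put $v_c=(a+b)/2$ and mollify $u(t+\eta,v_c+(1-\eta)(v-v_c))$ at scale $\eta^2$. The result $u^\eta$ is $C^1$ on $[0,T-2\eta]\times\Omega$ and is within $C\eta$ of $u$.

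Its values on $[a,b]$ involve only values of $u$ in $(a,b)$. By convexity, it therefore satisfies (1) everywhere with "$\le g+C\eta$". Suppose that
$$u_i^\eta-w_i-(m+C\eta)e^{-\delta t}-2C\eta t-\frac{\eta}{T-2\eta-t}$$
has a positive maximum over $(t,v,i)$. At that point $t>0$ and $(\mathcal C(u^\eta-w))_i\ge\delta(m+C\eta)e^{-\delta t}$. This contradicts the super-solution inequality. Now let $\eta\to0$. □

## 3.2 Inequalities for the reconstruction

In this and the next sub-section, $H=H(p)$ is convex and not constant on any interval, and $H'$ is locally Lipschitz. From now on, $s$, $p_k^\pm$ and $F_k$ refer to $\varepsilon=0$. Then
$$s(x,z)=\frac{xz(2x^3+z^3)}{2x^4+z^4},\qquad s(0,0)=0 .$$
Thus the reconstruction acts as a slope limiter, a viewpoint also taken in [18]. The first two identities of (5) amount to setting $z_0=z_K=0$.

***Lemma 1***

*We have $|s_\varepsilon-s|\le C\sqrt\varepsilon/h$. Moreover,*
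$$-\tfrac35\le\frac{s(x,z)}x\le\tfrac65,\qquad-\tfrac12\le\frac{s(x,z)}z\le\tfrac{11}{10}\qquad(xz\ne0), \tag{7}$$
$$s(x,z)\le\frac{x+2z}3\qquad(x,z\ge0). \tag{8}$$
*There are $\kappa_j,\kappa_j'\in[\frac3{20},\frac{37}{20}]$ such that*
$$p_{j+1}^--p_j^-=\kappa_jz_j,\qquad p_{j+1}^+-p_j^+=\kappa_j'z_{j+1}. \tag{9}$$

**(Proof of Lemma 1)**

Put $e=\varepsilon/h^2$. The weight is a smooth function of $(e+x^2,e+z^2)$, homogeneous of degree zero. It therefore differs from its value at $e=0$ by at most $\min\{1,Ce/(x^2+z^2)\}$. Multiplication by $|x-z|$ gives the first claim.

With $\xi=z/x$, the inequalities (7) state that
$$8\xi^4+10\xi+6,\quad \xi^4-10\xi+12,\quad \xi^4+2\xi^3+6,\quad 11\xi^4-10\xi^3+2$$
are non-negative. Their minima exceed $0.9$, $1.8$, $4.3$ and $1.2$, respectively. Inequality (8) follows from $(\omega-\frac13)(x-z)\le0$. Substituting (7) into (3) gives (9). □

Write $\bar p=(p+p')/2$ and $w=(p'-p)/2$. The coefficient $D$ does not decrease when the interval between $p$ and $p'$ is enlarged. Hence, almost everywhere,
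$$\partial_p\hat H\ge\frac{D+H'(\bar p)}2\ge0,\qquad \partial_{p'}\hat H\le0,\qquad \partial_w\hat H\big|_{\bar p}\le-D. \tag{10}$$
Since $D>0$ for $w\ne0$, strictly increasing $p$ and strictly decreasing $p'$ strictly increases $\hat H$.

Let $\Lambda$ be a Lipschitz constant of $\hat H$ in each variable on $[-2L,2L]^2$. Split
$$F_{j+1}-F_j=\underbrace{\hat H(p_{j+1}^-,p_j^+)-\hat H(p_j^-,p_j^+)}_{I_j}+\underbrace{\hat H(p_{j+1}^-,p_{j+1}^+)-\hat H(p_{j+1}^-,p_j^+)}_{I_j'}. \tag{11}$$
If $|d|\le L$, then (9) gives Harten's incremental form [19]:
$$\nu(F_{j+1}-F_j)=A_jz_j-B_{j+1}z_{j+1},\qquad 0\le A_j,B_j\le\tfrac{37}{20}\nu\Lambda. \tag{12}$$

The next lemma is the key inequality. On convex data it compares the WENO flux with a *linear* third-order flux, with a remainder of definite sign. Set
$$(\mathsf TU)_k=d_{k-1}+\frac{z_{k-1}+2z_k}6 .$$
This linear difference operator differentiates cubic polynomials exactly.

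***Lemma 2***

*Assume $z_{k-1},z_k\ge0$. Let $\ell$ be affine with slope $\sigma\ge0$, and assume $G=\ell-H\ge0$ on $[d_{k-1},d_k]$. Then*
$$F_k\le\ell\big((\mathsf TU)_k\big)-\tfrac19\max_{[d_{k-1},d_k]}G .$$

**(Proof of Lemma 2)**

Denote the maximum by $G^*$. By (7),
$$p_k^-\le d_{k-1}+0.55z_k,\qquad p_k^+\ge d_{k-1}+0.45z_k .$$
Put $\xi=\max\{p_k^-,d_{k-1}+z_k/3\}$. Then $\xi\le(\mathsf TU)_k$ by (8), and $G(\xi)\ge G^*/3$ by concavity.

If $p_k^-\le p_k^+$, then $\xi$ lies between them, and (10) gives $F_k\le H(\xi)$.

Otherwise $\xi=p_k^-$ and $0<p_k^--p_k^+\le z_k/10$. On $[p_k^+,p_k^-]$, concavity gives $|H'-\sigma|=|G'|\le\beta:=G^*/(0.45z_k)$. In particular $D\le\sigma+\beta$, so
$$F_k\le H(\xi)+\tfrac12(p_k^--p_k^+)\{-(\sigma-\beta)+(\sigma+\beta)\}\le H(\xi)+\tfrac29G^* .$$
In both cases $F_k\le\ell(\xi)-G^*/9$. □

## 3.3 The equation on the whole line

We apply (6) with $\varepsilon=0$ to
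$$\partial_tu+H(\partial_xu)=0,\qquad x\in\mathbb R. \tag{13}$$
Let $S_t$ be the viscosity solution operator. By scale invariance we take $h=1$. Grid functions are identified with their piecewise linear interpolants.

Fix $L$ and $\nu$ with $\nu\Lambda\le\frac14$. A *lattice solution* is a solution of the scheme whose initial slopes lie in $[-L,L]$. By (12), an Euler step replaces each slope by a convex combination of neighboring slopes. It maps $z$ to $\mathcal Qz$, where
$$(\mathcal Qz)_k=A_{k-1}z_{k-1}+(1-A_k-B_k)z_k+B_{k+1}z_{k+1}. \tag{14}$$
Thus the range and the monotonicity of the slopes are preserved at every stage. Note also that $\nu|H'|\le\frac12$ on $[-L,L]$.

We first show that the scheme destroys inadmissible convex kinks at a positive rate.

***Lemma 3***

*Let $-L\le l<p<r\le L$. Assume that $H$ is not affine on $[l,r]$, and let $\ell$ be its chord on this interval. There are $\theta,c,C>0$ with the following property. If the initial slopes of a lattice solution are non-decreasing, lie in $[l-\theta,r+\theta]$, and take values on both sides of $p$, then*
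$$\min_k(U_k^n-pk)\ge\min_k(U_k^0-pk)-\nu n(\ell(p)-c)-C\qquad(n\ge0).$$

**(Proof of Lemma 3)**

By reflection, assume that the slope $\sigma$ of $\ell$ is non-negative. The function $\ell_\theta=\ell+C\theta$ dominates $H$ on $[l-\theta,r+\theta]$. By Lemma 2,
$$\Gamma:=\ell_\theta(\mathsf TU)-F(U)\ge0$$
at each stage. Denote its three stage values by $\Gamma_1,\Gamma_2,\Gamma_3$, and put $Z=-\nu\sigma\mathsf T$. Then (6) becomes
$$U^{n+1}=\Big(1+Z+\frac{Z^2}2+\frac{Z^3}6\Big)U^n-\nu\ell_\theta(0)+\frac\nu6\big\{(1+Z)^2\Gamma_1+(1+Z)\Gamma_2+4\Gamma_3\big\}.$$

Convolve this identity with $\rho(x)=(\pi M)^{-1}\operatorname{sech}(x/M)$, and set $W^n=\rho*U^n$ and $\gamma_m=\rho*\Gamma_m$. The constants below are independent of large $M$ and small $\theta$.

On quadratic functions, the first polynomial in $Z$ acts as translation by $\nu\sigma$. Also $|(W^n)'''|\le C/M^2$. Since $|\rho'|\le\rho/M$ and $\Gamma_m\ge0$, we have $|Z\gamma_m|+|Z^2\gamma_m|\le C\gamma_m/M$. Consequently,
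$$W^{n+1}(x)\ge W^n(x-\nu\sigma)-\nu\ell_\theta(0)+\frac\nu{12}\gamma_1(x)-\frac C{M^2}. \tag{15}$$

Let $x$ minimize $W^{n+1}(x)-px$. Since $U^{n+1}-U^n$ is bounded, $(W^n)'(x)=p+O(1/M)$.

Fix $l<l'<p<r'<r$. For a sufficiently large constant $R$, the slopes of $U^n$ in $[x-RM,x+RM]$ can be neither all below $l'$ nor all above $r'$. Hence $[d_{k-1},d_k]$ meets $[l',r']$ at some node with $|k-x|\le RM+1$. As $\ell-H>0$ on $[l',r']$, Lemma 2 gives $(\Gamma_1)_k\ge c$. Therefore $\gamma_1(x)\ge c/M$, and (15) yields
$$\min(W^{n+1}-px)\ge\min(W^n-px)-\nu\ell(p)-C\theta+\frac cM-\frac C{M^2}.$$
Fix $M$ large and then $\theta$ small. Sum over $n$ and use $|W^n-U^n|\le CM$. □

The next proof uses two known facts.

- A locally $BV$ weak solution of $w_t+H(w)_x=0$ is an entropy solution if its jumps are admissible at almost every approximate jump point [20]. For convex $H$, the only inadmissible jumps are upward jumps over which $H$ is not affine.
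- For Lipschitz $u^0$ with derivative in $BV$, $\partial_xS_tu^0$ is the unique entropy solution with datum $\partial_xu^0$ [21].

Reducing convergence to the exclusion of a single inadmissible jump is also the strategy of Yang [9].

***Lemma 4***

*We have $|U_0^N-(S_{\nu N}U^0)(0)|=o(N)$, uniformly over lattice solutions with monotone slopes.*

**(Proof of Lemma 4)**

Take a sequence of such solutions with $N\to\infty$ and $U_0^0=0$. Divide space, time and $U$ by $N$. A subsequence converges locally uniformly to a Lipschitz function $u$, which is convex or concave in $x$. It suffices to prove $u(t)=S_tu(0)$.

The slopes converge almost everywhere to $w=\partial_xu$. By (7) and (12),
$$|U_k^{n+1}-U_k^n+\nu H(d_k^n)|\le C\sum_{|j-k|\le3}|z_j^n|,$$
and $\sum_j|z_j^n|\le2L$. Hence $u$ satisfies (13) almost everywhere, and $w$ is a locally $BV$ weak solution of the conservation law. It remains to exclude an upward jump from $l$ to $r$ over which $H$ is not affine.

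At such a jump point, the blow-ups of $u$ converge to
$$u^*(t,x)=\max\{lx-H(l)t,\ rx-H(r)t\}.$$
By a diagonal choice, $u^*$ is itself a locally uniform limit on $t\ge0$ of convex lattice solutions, rescaled by factors $N\to\infty$.

Fix $p\in(l,r)$. By convexity, the initial slopes on $|k|\le7N$ eventually lie in $[l-\theta,r+\theta]$. Extend the initial data linearly outside this range. This does not change $U_k^N$ for $|k|\le N$, because one step of (6) has stencil radius six. Lemma 3 gives
$$U_k^N-pk\ge-\nu N(\ell(p)-c)-o(N).$$
At $k=\lfloor\nu\sigma N\rfloor$, where $\sigma$ is the slope of $\ell$, convergence to $u^*$ shows that the left-hand side is $-\nu N\ell(p)+o(N)$. This is a contradiction. □

We now remove the monotonicity assumption. By (6) and (14), $z^{n+1}=\mathcal P^nz^n$, where
$$\mathcal P^n=\tfrac13I+\tfrac12\mathcal Q_3+\tfrac16\mathcal Q_3\mathcal Q_2\mathcal Q_1$$
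and $\mathcal Q_m$ belongs to the $m$-th stage. This matrix is non-negative, has column sums one, and vanishes more than three places from the diagonal. It dominates $\frac13I+c\mathcal Q_1$ entrywise.

Define the cancellation $\mathcal D_k^n=(\mathcal P^n|z^n|)_k-|z_k^{n+1}|\ge0$. Then
$$\sum_{|k|\le R-3}\big(|z_k^{n+1}|+\mathcal D_k^n\big)\le\sum_{|k|\le R}|z_k^n|. \tag{16}$$

***Lemma 5***

*If $\mathcal D\equiv0$ for some choice of the coefficients in (12), then the slopes are monotone.*

**(Proof of Lemma 5)**

Otherwise choose $n$ and $k<l$ with $z_k^nz_l^n<0$, and with $l-k$ minimal over all times. The jumps between $k$ and $l$ vanish. By (9), $p_l^--p_k^-$ and $p_l^+-p_k^+$ are non-zero and have opposite signs. Hence (10) gives, at the first stage,
$$0\ne\nu(F_l-F_k)=A_kz_k^n-B_lz_l^n .$$

If $A_k>0$, then $\mathcal P^n_{k+1,k}>0$. As there is no cancellation, $z_{k+1}^{n+1}$ has the sign of $z_k^n$, and $z_l^{n+1}$ has the sign of $z_l^n$. This is impossible if $l=k+1$, and contradicts minimality otherwise. The case $B_l>0$ is symmetric. □

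***Theorem 1***

*Let $H$ be convex and not constant on any interval, with $H'$ locally Lipschitz. Let $\varepsilon=0$, and fix $\nu>0$ with $\nu\Lambda\le\frac14$. Then*
$$\sup_k|U_k^N-(S_{\nu N}U^0)(k)|=o(N) \tag{17}$$
*uniformly over all lattice solutions. Consequently, for every $L$-Lipschitz datum, the scheme converges to the viscosity solution of (13) uniformly on $[0,T]\times\mathbb R$ as $h\to0$.*

**(Proof of Theorem 1)**

It suffices to treat $k=0$. Given a small $\eta>0$, choose $N_0\ge1/\eta$ such that the error in Lemma 4 at time $N_0$ is at most $\eta N_0$.

Lattice solutions with $U_0^0=0$, together with their coefficients in (12), form a compact set under pointwise convergence. By Lemma 5, there are therefore $R$ and $\beta>0$ with the following property. If the cancellation in the box $[n,n+R]\times[k-R,k+R]$ is less than $\beta$, then
$$\sum_{|j-k|\le N_0}|z_j^n|\le2L+1,\qquad |U_k^{n+N_0}-(S_{\nu N_0}U^n)(k)|\le2\eta N_0. \tag{18}$$
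Call the site $(n,k)$ *bad* if its box contains cancellation at least $\beta$. The number of bad sites in a region is at most $C_\eta$ times the cancellation in its $R$-neighborhood.

By (16), the cancellation in $\{n\le N,\ |k|\le12N\}$ is $O(N)$. Hence, at some time $n_1\le\eta N$, the number of bad sites with $|k|\le11N$ is bounded independently of $N$. The first inequality in (18) gives
$$\sum_{|k|\le10N}|z_k^{n_1}|\le C\eta N+C_\eta .$$
Since $\eta$ is arbitrary, we can choose $n_1=o(N)$ so that this sum is $o(N)$, uniformly in the solution.

Now fix $\eta$ again. By (16), the cancellation in $\{n_1\le n\le2N,\ |k|\le3N\}$ is $o(N)$. Divide $[n_1,N]$ into blocks of $N_0$ steps. All but $o(N)$ blocks start at a time with no bad site in $|k|\le2N$.

Over such a block, the scheme differs from $S_{\nu N_0}$ by at most $2\eta N_0+2L\le C\eta N_0$ on $|x|\le2N$. Over any other $m$ steps, it differs from $S_{\nu m}$ by at most $Cm$. The operator $S_t$ is non-expansive in the maximum norm on its cone of dependence, whose speed is at most half a cell per step. Adding the errors gives $C\eta N+o(N)$. This proves (17), and the last assertion follows by scaling. □

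## 3.4 Convergence theorem for the optimality equation

We return to (1). In cell $j$, let $E_j=F_{j+1}-F_j$, where both fluxes are computed with $\varepsilon=0$ and the frozen Hamiltonian $H_i(t,v_j,\cdot)$. An Euler step gives
$$d_j'=d_j-\nu E_j+\nu(g_{j+1}-g_j)+R_j,\qquad |R_j|\le C_0\Delta t\,(1+\|d\|_\infty). \tag{19}$$
The norm includes all regimes. The bound follows from Lemma 1, the Lipschitz continuity of $\varpi$, and $\Lambda\le C(1+L)$.

For $M,Y>0$, let $\mathcal K(M)$ be the convex set of grid functions satisfying, in every regime,
$$-M-Y\chi_{\{j\le j_a\}}\le d_j\le M+Y\chi_{\{j\ge j_b\}} .$$

***Lemma 6***

*If the initial slopes are uniformly bounded, there are $L$ and $\nu_0>0$ such that, for $\nu\le\nu_0$, all inputs and outputs of the Euler steps in (6) up to time $T$ have slopes in $[-L,L]$.*

**(Proof of Lemma 6)**

Let $U\in\mathcal K(M)$ and $d_j\ge M-1$. By (7), both $p_{j+1}^-$ and $p_j^+$ are at least $\frac25M-C(1+Y)$. They exceed $P+Y+1$ if $M\ge M_0(Y)$.

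Since $\hat H(p,p')=H(p)$ for $p,p'\ge P$, monotonicity of $\hat H$ gives
$$E_j\ge H(p_{j+1}^-)-H(\max\{p_j^-,P\})\ge c_1\min\{(z_j)_+,Y\}-C_1(z_j)_- . \tag{20}$$
The constants do not depend on $M$ or $Y$. The final bound also holds in the two boundary cells, by (5). Choose $Y=1+y/c_1$.

Let $\Psi_j$ be the upper bound defining $\mathcal K(M)$. We claim that $d_j'-R_j\le\Psi_j$.

- If $d_j<\Psi_j-1$, this holds provided $\nu(|E_j|+y)\le1$.
- If $d_j\ge\Psi_j-1$ and $j\ne j_b$, then $(z_j)_-\le\Psi_j-d_j$. Thus (20) proves the claim when $\nu C_1\le1$.
- If $d_j\ge\Psi_j-1$ and $j=j_b$, then $z_j\ge Y-1$, so $E_j\ge y$.

The lower bound follows by reflection. Enlarge $M_0$ so that $M_0\ge1+Y+P$ and $U^0\in\mathcal K(M_0)$. For small $\nu_0$, an Euler step then maps $\mathcal K(M)$ into $\mathcal K((1+2C_0\Delta t)M)$ whenever $M_0\le M\le M_0e^{6C_0T}$. By convexity, we can take $L=M_0e^{6C_0T}+Y$. □

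To *center* the variables means to subtract $p^\circ$ from all slopes and $H(p^\circ)$ from all fluxes. After centering, $H(0)=0$ and, by (2), $c|p|\le|H'(p)|\le C|p|$ on bounded sets.

***Lemma 7***

*For bounded slopes, the following hold in centered variables.*

*(a) If $z_j>0>z_{j+1}$ and $m=\min\{z_j,-z_{j+1}\}$, then $E_j\ge cm(|d_j|+m)$.*

*(b) If $d_j>0$, then*
$$E_j\ge c\,d_j\min\{(z_j)_+,d_j\}-2\Lambda(z_j)_--C(z_{j+1})_+^2 .$$
*For $j=0$, the first term can be replaced by $cd_0^2$.*

**(Proof of Lemma 7)**

(a) Put $r=m/10$. By (9),
$$E_j\ge\hat H(p_{j+1}^-,p_j^+-r)-\hat H(p_{j+1}^--r,p_j^+).$$
The two pairs have the same mean $\bar p$, and $|\bar p-d_j|\le m$ by (7). Their values of $w$ differ by $r$. Since $D\ge c(|\bar p|+|w|)$, integrating the last inequality of (10) gives $E_j\ge cr(|\bar p|+r/4)$. This proves (a).

(b) Use the splitting (11). If $z_{j+1}\le0$, then $I_j'\ge0$. If $z_{j+1}>0$, all arguments in $I_j'$ are within $2z_{j+1}$ of $d_j$. Since $H'(d_j)\ge0$, Taylor expansion gives $\hat H(p,p')=H(p)+O(z_{j+1}^2)$ there. Hence
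$$I_j'\ge-C(z_{j+1})_+^2,\qquad I_j\ge-2\Lambda(z_j)_- .$$
After enlarging $C$, this proves the claim if $z_j\le0$ or $z_{j+1}>d_j$.

Let $z_j>0$. If $z_{j+1}<-d_j$, use (a). If $|z_{j+1}|\le d_j$, then $p_{j+1}^-,p_j^+\ge0.4d_j$. By (10), $\partial_p\hat H\ge cd_j$ on a part of $[p_j^-,p_{j+1}^-]$ of length $\min\{z_j,d_j\}/10$. This gives the required bound on $I_j$.

Finally, for $j=0$ we have $F_0=0$ and $F_1\ge H(d_0)-C(z_1)_+^2$. □

From now on, decrease $\nu_0$ so that $\nu_0\Lambda\le\frac18$, and write $|R_j|\le C_2\Delta t$. The next lemma expresses that slopes above $p^\circ$ are transported to the right.

***Lemma 8***

*For each $\theta>0$ there are $\mu>0$ and $\vartheta_0\in[\frac12,1)$, independent of $h$, with the following property. Let $j\ne j_b$ and $j<K-1$. Let*
$$\Psi_l=\beta+Ze^{\mu l},\qquad Z>0,\quad \beta\ge p_i^\circ(t,v_j)+2\theta .$$
*If the input of an Euler step in (6) satisfies $d_l\le\Psi_l$ in the cells with $|l-j|\le1$, then*
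$$d_j'\le\beta+C_2\Delta t+\vartheta_0Ze^{\mu j}.$$

**(Proof of Lemma 8)**

The claim is immediate if $Ze^{\mu j}\ge4L$. Otherwise $\eta=(1-e^{-\mu})Ze^{\mu j}\le4L\mu$ is small. Put $\zeta=\Psi_j-d_j\ge0$. Then $z_{j+1}\le\zeta+2\eta$, and $z_j\ge\eta-\zeta$ if $j>0$.

If $\zeta\ge2\eta$, (12) gives
$$d_j-\nu E_j\le\Psi_j-\zeta/2+\eta/2\le\Psi_j-\eta/2 .$$
This also holds for $j=0$, since $F_0\le H(d_0)$.

If $\zeta<2\eta$, then $d_j-p_i^\circ\ge\theta\ge\eta$ for small $\mu$. Lemma 7(b) gives
$$d_j-\nu E_j\le\Psi_j-\tfrac34\zeta-c\nu\theta(\eta-\zeta)_++C\eta^2 .$$
For small $\mu$, both bounds are at most $\Psi_j-c'\eta$. The result follows from (19), because $g_{j+1}\le g_j$. □

***Theorem 2***

*Assume Assumption A and $0\le\varepsilon\le\bar\varepsilon h^4$. Let the initial grid functions have uniformly bounded slopes and converge uniformly to $u^0$. There is $\nu_0>0$, independent of $h$, such that for each fixed $\nu\in(0,\nu_0]$ the solution of (3)–(6) converges uniformly on $[0,T]\times\Omega$ as $h\to0$. The limit is the unique Lipschitz constrained viscosity solution of (1) with datum $u^0$.*

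**(Proof of Theorem 2)**

Set $\Delta=y/(2\sup|\partial_pH_i|)$. Decrease $\nu_0$ so that, within one step of (6), any two stage values of a slope differ by at most $\Delta/4$. This includes its initial and final values.

By Lemma 6, the numerical solutions are uniformly Lipschitz in space and time. Let $u$ be a subsequential limit. By Proposition 1, it suffices to show that $u$ is a constrained viscosity solution.

*Step 1. Points with $v_0\notin\{0,a,b,\bar V\}$.*

We follow [4], but replace one monotone step by $N$ steps of the scheme. A related local criterion appears in [7].

Let $u_i-\varphi$ have a strict local minimum at $(t_0,v_0)$. Choose discrete local minimum points $(n_h,k_h)$ converging to it. For fixed $N$, a subsequence of
$$h^{-1}\big(U^{n_h-N+m}_{i,k_h+k}-U^{n_h}_{i,k_h}\big)$$
converges pointwise to a lattice solution $W_k^m$ for the Hamiltonian
$$\tilde H(p)=H_i(t_0,v_0,p)+(\mathcal Cu)_i(t_0,v_0)-g(v_0).$$
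It satisfies $W_0^N=0$ and $W_k^0\ge k\,\partial_v\varphi-\nu N\partial_t\varphi$. Theorem 1 gives
$$0\ge-\nu N\{\partial_t\varphi+\tilde H(\partial_v\varphi)\}-o(N).$$
Letting $N\to\infty$ proves the super-solution inequality. Maxima are treated in the same way. In particular, $u$ satisfies (1) almost everywhere and is a sub-solution.

*Step 2. Consequences of a failure at a remaining point.*

By reflection, let $v_0\in\{0,a\}$. Suppose that $u_i-\varphi$ has a local minimum at $(t_0,v_0)$ where the super-solution inequality fails. Freeze $H$ and $p^\circ$ at this point, and put $p=\partial_v\varphi$. Then
$$\mathcal A:=g(v_0)-\partial_t\varphi-(\mathcal Cu)_i>H(p).$$

We use a critical slope argument in the spirit of Imbert and Monneau [22]. Let $w$ be a subsequential limit, as $r\to0$, of
$$r^{-1}\{u_i(t_0+rt,v_0+rx)-u_i(t_0,v_0)\}-t\,\partial_t\varphi .$$
Then $w\ge px$, and $w$ is a super-solution of $w_t+H(w_x)=\mathcal A$ in $x>0$.

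For any $p_1$ in the open interval $\{H<\mathcal A\}$, there are $\eta>0$ and $\psi\in C^1[0,1]$ such that
$$\psi(0)=0,\quad\psi'(0)=p_1,\quad\psi(1)\le p,\quad H(\psi')\le\mathcal A-2\eta .$$
Comparison with $\psi(x)+\eta t$ on $[-R,0]\times[0,1]$, for large $R$, gives $w(0,x)\ge\psi(x)$. Choose $p_1>p^\circ$. Then, for some $\theta\in(0,\Delta/8]$, the mean slope of $u_i(t_0,\cdot)$ exceeds $p^\circ+4\theta$ on arbitrarily short intervals starting at $v_0$.

If $v_0=a$, the same argument applies on the left with $\mathcal A+y$. Since $H(p^\circ-2\Delta)<\mathcal A+y$, the mean slope is below $p^\circ-\Delta$ on arbitrarily short intervals ending at $a$.

Put $N=\lfloor t_0/\Delta t\rfloor$. For each $r>0$ and all small $h$ in the subsequence, there is thus a cell $j_N$ with
$$|v_{j_N}-v_0|\le r,\qquad d^N_{j_N}>p^\circ+4\theta. \tag{21}$$
If $v_0=a$, then for each $r_1>0$ there is $r_2>0$ such that, for all small $h$, some cell $k_N$ satisfies
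$$a-r_1\le v_{k_N}\le a-r_2,\qquad d^N_{k_N}<p^\circ-\Delta. \tag{22}$$

*Step 3. The boundary $v_0=0$.*

In this step and the next, we work in a fixed small neighborhood of $(t_0,v_0)$. It excludes the other three special points, and $|p_i^\circ-p^\circ|\le\theta/2$ in it. Its duration is short enough that $3C_2(N-n)\Delta t\le\theta/2$.

Put $\vartheta=\frac13+\frac23\vartheta_0$ and
$$\Psi_j^n=p^\circ+3\theta-3C_2(N-n)\Delta t+\theta\vartheta^{n-N}e^{\mu(j-j_N)}.$$
Call cell $j$ *high* at time $n$ if $d_j^n>\Psi_j^n$. Cell $j_N$ is high at time $N$. Since the slopes are bounded, every high cell satisfies
$$j\le j_N-c(N-n)+C. \tag{23}$$

Apply Lemma 8 to the three stages of (6). It shows that a high cell at time $n+1$ has a high cell within distance three at time $n$. We can therefore trace high cells backward for $c_0/h$ steps inside the neighborhood, with $c_0>0$ independent of small $r$.

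If $v_0=0$ and $r$ is small, (21) and (23) produce a negative cell index. This is a contradiction.

*Step 4. The discontinuity $v_0=a$.*

Call cell $k$ *low* at time $n$ if
$$d_k^n<p^\circ-\Delta+\theta+3C_2(N-n)\Delta t-\theta\vartheta^{n-N}e^{-\mu(k-k_N)}.$$
Cell $k_N$ is low at time $N$, and every low cell satisfies
$$k\ge k_N+c(N-n)-C. \tag{24}$$
The reflected Lemma 8 applies to this barrier in every cell of the neighborhood except $j_a$.

Suppose that $k_{n+1}<j_{n+1}$ are a low and a high cell at time $n+1$, with $k_{n+1}<j_a-3$. We claim that they can be traced back one step *in the same order*.

The slope in cell $k_{n+1}$ is below $p^\circ-\Delta/2$ at every stage of this step. It therefore satisfies the upper barrier at every stage. Applying Lemma 8 only to cells on its right gives a high cell $j_n>k_{n+1}$ with $|j_n-j_{n+1}|\le3$.

Likewise, the slope in cell $j_n$ stays above $p^\circ-\Delta/4$, so it satisfies the lower barrier at every stage. Applying the reflected lemma only to cells on its left gives a low cell $k_n<j_n$ with $|k_n-k_{n+1}|\le3$. This proves the claim.

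Choose $r_1$ small and then $r\ll r_2$. During the first $r_2/(4h)$ backward steps, (22) ensures $k_n<j_a-3$. After that, (23) ensures $k_n<j_n<j_a-3$. The construction thus continues for $c_0/h$ steps. But (23) and (24) give
$$0<j_n-k_n\le(r+r_1)/h-2c(N-n)+C,$$
which is impossible for small $r_1$. □

# 4. Steady numerical solutions

## 4.1 Error estimate

Assume now that $\delta>0$, $\varpi\equiv0$, and $f_i$ is independent of time. The discrete steady equation is
$$F^\varepsilon(U)+\mathcal CU=g. \tag{25}$$
Its solutions are the fixed points of the Euler iteration used in [1], whatever the time increment.

***Theorem 3***

*In this setting, assume Assumption A and $0\le\varepsilon\le\bar\varepsilon h^4$. Equation (1) has a unique time-independent Lipschitz constrained viscosity solution $u$. For all small $h$, equation (25) has a solution, and every solution satisfies*
$$\max_{i,k}|U_{i,k}-u_i(v_k)|\le Ch|\log h| .$$

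**(Proof of Theorem 3)**

*Step 1. Existence.*

Consider $\beta(F^\varepsilon(U)-g)+\mathcal CU=0$ with $0\le\beta\le1$. For a solution $U$, take the least $M\ge M_0$ such that $U\in\mathcal K(M)$.

If $M>M_0$, one of the bounds is attained, say the upper bound at $(i,j)$. Then $(\mathcal Cd)_{i,j}\ge\delta M$. The argument for (20) gives
$$F^\varepsilon_{j+1}-F^\varepsilon_j\ge g_{j+1}-g_j-Ch .$$
Here $C$ is independent of $M$, because $\varepsilon$ changes $p^\pm$ by $O(h)$ and $H$ is globally Lipschitz. Taking a difference of the equation yields $\delta M\le C$.

Thus the slopes are uniformly bounded. So is $U$, because $\|\mathcal C^{-1}\|_\infty\le1/\delta$. Schaefer's fixed point theorem gives a solution of (25).

These solutions are stationary for (6). By Theorem 2, their uniform limit points are steady constrained viscosity solutions. Uniqueness follows from Proposition 1 as $t\to\infty$.

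For the remaining steps, put $\tau=h|\log h|$. In each regime, center the slopes, the derivative $u_i'$, and the fluxes. Define
$$G^U=g-(\mathcal CU)_i-H_i(p_i^\circ),$$
and define $G^u$ in the same way. Then $H(u_i')=G^u$ almost everywhere, and $G^u\ge0$ everywhere. By Lemma 1,
$$F_k=G^U(v_k)+O(h),\qquad E_j=g_{j+1}-g_j+O(h). \tag{26}$$
At interior nodes, (7) and $|H'(p)|\le C|p|$ give
$$|F_k-H(d_{k-1})|+|F_k-H(d_k)|\le C(|d_{k-1}|+|d_k|)|z_k|. \tag{27}$$

*Step 2. Upward jumps of the slope are small.*

For $d_j>0$, set $\mu_j=d_j\min\{(z_j)_+,\theta d_j\}$, with $\mu_0=\theta d_0^2$. By Lemma 7(b) and (26), we can fix $\theta\in(0,\frac14]$ and $C_3$ so that
$$j\ne j_b,\quad\mu_j\ge C_3h\quad\Longrightarrow\quad (z_{j+1})_+^2\ge4\theta\mu_j .$$
Since $\mu_j\le\theta d_j^2$, the conclusion implies $d_jz_{j+1}\ge2\mu_j$. It follows that $\mu_{j+1}\ge(1+4\theta)\mu_j$.

The slopes are bounded and $z_K=0$. Hence this growth must reach $j_b$ within $O(|\log h|)$ cells. We conclude that
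$$\mu_j\le C_3h\quad\text{unless}\quad0\le j_b-j\le C_4|\log h|. \tag{28}$$

Call a node *regular* if its index differs from both $j_a$ and $j_b$ by more than $C_4|\log h|+2$. By (28) and its reflection,
$$(|d_{k-1}|+|d_k|)(z_k)_+\le Ch\quad\text{at regular interior nodes}. \tag{29}$$

Call an interior node a *valley* if $d_{k-1}\le0\le d_k$. We claim that
$$F_k\le Ch\quad\text{at every valley, regular or not}. \tag{30}$$
By reflection, we may assume that $k$ is far from $j_b$. Then (28) gives $d_k\le C\sqrt h$. If $z_{k+1}>0$, it also gives $z_{k+1}\le C\sqrt h$. If $z_{k+1}\le0$, Lemma 7(a) gives $\min\{z_k,|z_{k+1}|\}\le C\sqrt h$. In either case, (7) yields
$$|d_k|+|p_k^+|\le C\sqrt h. \tag{31}$$
Since $p_k^-\le d_k$, monotonicity of $\hat H$ proves (30).

*Step 3. The upper bound.*

For $d_j\ge0$, put $w_j=H(d_j)-F_j$. We have $w_j\le Ch$ if $j=0$, by (28). The same holds at regular nodes with $z_j\ge0$, by (27) and (29).

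At a regular node with $z_j<0$, (26) and (27) give
$$w_j\le C\{H(d_{j-1})-H(d_j)\}\le C(w_{j-1}-w_j)+Ch .$$
Thus $w_j\le\vartheta w_{j-1}+Ch$ with a constant $\vartheta<1$. Iterate to the left, and use reflection for negative slopes. We obtain
$$H(d_j)\le G^U+Ch\quad\text{on cell }j,$$
except in cells within $O(\tau)$ of $a$ or $b$. Since $H\ge0$ and $G^U-g$ is uniformly Lipschitz, it follows that $G^U\ge-C\tau$ everywhere.

In each regime, replace the centered slopes in the exceptional cells by zero. This changes $U$ by $O(\tau)$ and produces a steady sub-solution with source $g+C\tau$. Subtract $C\tau/\delta$ and apply Proposition 1. This gives $U\le u+C\tau$.

*Step 4. The lower bound.*

Let $\bar e=\max_{i,k}(u_i(v_k)-U_{i,k})$ be attained at $(i,k_0)$, and put $e_k=u_i(v_k)-U_{i,k}$. By (26),
$$F_k\ge G^u(v_k)+\delta\bar e-C(\bar e-e_k)-Ch .$$
Suppose that $\bar e\ge C_6\tau$, where $C_6$ is large compared with a constant $C_5$ determined below. Then
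$$e_k\ge\bar e-C_5\tau\quad\Longrightarrow\quad F_k\ge G^u(v_k)+\tau. \tag{32}$$
By (30), such a node is not a valley when $h$ is small. In particular, $d_{k_0-1}>0$ or $d_{k_0}<0$. At a boundary node, the corresponding alternative follows from (5). By reflection, assume $d_{k_0-1}>0$.

We walk to the left from $k_0$. As long as the premise of (32) holds, no valley is met, so the slopes remain positive. At a visited regular interior node $k<k_0$, put $\xi=d_{k-1}-C_7z_k$. For a fixed large $C_7$,
$$\xi>0,\qquad H(\xi)\ge F_k-Ch. \tag{33}$$
Indeed, if $z_k<0$, this follows from (27) and $H'(d_{k-1})\ge cd_{k-1}$. If $z_k\ge0$, then $d_kz_k\le Ch$ and $d_k^2\ge cF_k\ge c\tau$. Hence $z_k=o(d_k)$, and (27) again gives (33).

By (32) and (33), $H(u_i')<H(\xi)$ almost everywhere on cell $k-1$. Thus $u_i'<\xi$ there, and
$$e_{k-1}-e_k\ge C_7hz_k .$$
At $k_0$ and at the $O(|\log h|)$ irregular nodes, the same inequality holds up to an error $Ch$.

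The sum of the $z_k$ telescopes. The next node therefore satisfies $e_{k-1}\ge\bar e-C\tau$, with $C$ independent of $C_5$ and $C_6$. Take $C_5=C$.

By induction, the walk reaches node $0$ with $d_0>0$. Then $F_0=0$ by (5), which contradicts (32). Hence $\bar e\le C_6\tau$. □

## 4.2 Test case

In the test case of [1], the target discharge equals the inflow. We show that a larger target can produce the logarithm. Take one regime and
$$\bar V=1,\quad(a,b)=(0.3,0.7),\quad y=0.5,\quad\delta=0.1,\quad[\underline q,\bar q]=[0,4],\quad Q=2,\quad f(q)=\tfrac12(q-3)^2 .$$

***Proposition 2***

*For these data and $0\le\varepsilon\le\bar\varepsilon h^4$, there is $c>0$ such that, for all small $h$, every solution of (25) satisfies*
$$\max_k|U_k-u(v_k)|\ge ch|\log h| .$$

**(Proof of Proposition 2)**

Here $p^\circ=-1$, and the centered Hamiltonian is $p^2/2$ for $|p|\le2$. Define $u$ by
$$u(a)=5,\qquad u'+1=\operatorname{sign}(v-a)\sqrt{2G^u},\qquad G^u=g-\delta(u-5).$$
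These equations give $|u'+1|\le1.1$ and $G^u\ge0.44$ outside $[a,b]$. On $[a,b]$ they give
$$0.07(v-a)\le G^u\le0.1(v-a).$$

The function $u$ solves the equation classically away from the four special points. At $a$, the super-solution inequality holds because $G^u(a)=0$. At $b$ and $1$, every lower test slope is at least the left derivative of $u$, which exceeds $p^\circ$. At $0$, every lower test slope is at most $u'(0)<p^\circ$. Thus $u$ is the constrained viscosity solution.

Suppose that the error is $o(\tau)$ along a sequence $h\to0$, and use centered variables. By (26) and (30), every valley $k$ satisfies
$$0<k-j_a=o(|\log h|). \tag{34}$$
Some slope in $(0,a/2)$ is negative, and some slope in $(b,1)$ is positive. Hence a valley $k_*$ exists. It satisfies (31), and $|F_k|\le\tau$ for $j_a<k\le k_*$.

Near zero, $\hat H(p,0)=p^2/8+p|p|/2$. By monotonicity, $|\hat H(p,0)|\ge cp^2$ on bounded sets. Also
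$$|\hat H(p,p')-\hat H(p,0)|\le C(|p|+|p'|)|p'| .$$
Therefore $|p_k^-|\le C(|p_k^+|+|F_k|^{1/2})$. By (7),
$$0.45|z_k|\le|d_k-p_k^-|,\qquad|p_{k-1}^+-d_{k-1}|\le0.6|z_k| .$$
It follows that $X_k=|d_k|+|p_k^+|+\sqrt\tau$ satisfies $X_{k-1}\le CX_k$ for $j_a<k\le k_*$. Consequently,
$$X_{j_a}\le C^{o(|\log h|)}\sqrt\tau\longrightarrow0 .$$

On the other hand, $F_{j_a}\ge0.4$ for small $h$, whereas $\hat H(p,0)\le0$ for $p\le0$. Thus $p_{j_a}^-\ge c$. Since $d_{j_a}\to0$, (7) gives $d_{j_a-1}>0$. There must then be a valley between the negative slope in $(0,a/2)$ and this cell. This contradicts (34). □

# 5. Conclusions

We proved that the third-order WENO scheme with the standard local Lax–Friedrichs viscosity selects the constrained viscosity solution of the dam-reservoir optimality equation under Assumption A. It needs no filter and no additional viscosity, and the Courant number stays fixed as the mesh is refined. For the discounted steady problem without residual inflow, the sharp order of the error is $h|\log h|$. In the test case, the logarithm comes from a numerical layer at an end of the target range.

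The results concern one space dimension, convex Hamiltonians, a time-independent target range, and $\varepsilon=O(h^4)$. They do not cover the limit $h\to0$ with fixed $\varepsilon>0$. For the forward Euler method of [1], they cover the steady states, but not the transient solutions or the convergence of the iteration. Indeed, (15) needs at least second-order accuracy in time: an Euler step would add an error of order $1/M$, which competes with the gain. An error rate for the time-dependent scheme and an extension to reservoir networks are left open.
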